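# The Undecidability of Convergence for All Right-hand Sides of Splitting Algorithms for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence theorems for splitting algorithms for the linear complementarity problem give conditions on the matrix under which the iteration converges for every right-hand side and every starting vector. We prove that no decidable condition is both necessary and sufficient, even for rational, nonsymmetric positive definite matrices of one fixed large order. This holds for the projected Jacobi and Gauss–Seidel methods. It also holds for the unrelaxed parallel alternating two-stage algorithm with the standard triangular splittings on one or two processors, for any numbers of inner iterations. For the projected Jacobi method on P-matrices we give an exact, semidecidable criterion for stable convergence.

## KEYWORDS

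linear complementarity problem; alternating two-stage method; projected Gauss–Seidel method; convergence; undecidability

## INTRODUCTION

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with
$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$

For linear equations, a splitting converges for all data exactly when its iteration matrix has spectral radius below one. For (1), convergence is proved for special classes of matrices. These are mainly symmetric matrices [2, 3], for which Pang [2] has necessary and sufficient conditions, and H-matrices [4, 5]; see [6] for a recent review. Duan and Yu [1] introduce a parallel alternating two-stage algorithm and treat it for H-matrices. A similar gap between necessary and sufficient conditions occurs for linear-threshold networks [7].

We show that the gap cannot be closed by a decidable condition. There is an order $n$ for which no algorithm decides, given a rational positive definite $A$, whether the standard splitting methods converge for all $q$ and all starting vectors (Theorem 5.1). Positive definite means $x^TAx>0$ for $x\ne0$, without symmetry. Such problems can be solved in polynomial time by other methods.

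The closest earlier result is that of Blondel, Bournez, Koiran and Tsitsiklis [8], who prove that global convergence of a given saturated linear or continuous piecewise affine map is undecidable. We borrow from them, and from Moore [9], the coding of Turing machines by piecewise affine maps, and from [8] the use of Hooper's theorem. Their setting corresponds to one fixed $q$. When $q$ is arbitrary, any unknown can be switched off, made linear or shifted, so a simulation can be corrupted everywhere.

We deal with this by building an oscillator that survives only while it verifies the thresholds of the simulating unknowns. Oscillation despite stable linearizations is familiar from counterexamples to the Kalman conjecture [10]. The limiter in Lemma 3.2 uses the principle of the chopper amplifier.

**Definition 1.1.** A method is *convergent for $A$* if its iterates tend to the solution $z^*$ for every $q$ and $z^0$. It is *uniformly convergent* if $\|z^k-z^*\|\le C\theta^k\|z^0-z^*\|$, with $C$ and $\theta<1$ independent of $q$ and $z^0$.

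**Lemma 1.1** [11]. If $A$ is a P-matrix, in particular if it is positive definite, then (1) has a unique solution for every $q$.

**Lemma 1.2** (Hooper [12]). Call a Turing machine *immortal* if it runs forever from some state and some infinite tape, and *mortal* otherwise. Immortality is undecidable.

By compactness, a machine with arbitrarily long runs is immortal. Throughout, $\|\cdot\|$ is the maximum norm, also taken over time, and $|\cdot|_2$ is the Euclidean norm. All constants are independent of the Turing machine.

## PARALLEL ALTERNATING TWO-STAGE ALGORITHM AND ITS ERROR NETWORK

Let the index sets $J_1,\dots,J_\alpha$ cover $\{1,\dots,n\}$. Let $M_i$ agree with $A$ on $J_i\times J_i$ and on the diagonal, and vanish elsewhere. Let $P_i$ and $R_i$ be its lower and upper triangular parts, both including the diagonal. Write $A=M_i-N_i$ and $M_i=P_i-Q_i=R_i-S_i$. The weights $E_i\ge0$ are diagonal, are supported on $J_i$, and sum to $I$.

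**Algorithm 2.1** [1].

*Step 1.* Choose $z^0$ and set $k=0$.

*Step 2.* For each $i$ in parallel, set $y^0=z^k$. For $l=0,\dots,s(k)-1$, where $s(k)\ge1$, let

- $y^{l+1/2}$ solve LCP$(P_i,\ q-N_iz^k-Q_iy^l)$;
- $y^{l+1}$ solve LCP$(R_i,\ q-N_iz^k-S_iy^{l+1/2})$.

Set $z^{k,i}=y^{s(k)}$.

*Step 3.* Set $z^{k+1}=\sum_iE_iz^{k,i}$, increase $k$, and return to Step 2.

**Remark 2.1.** Singleton sets give the projected Jacobi method, and $\alpha=1$ gives symmetric projected Gauss–Seidel sweeps. Multiplying rows of $(A,q)$ by positive numbers does not change the iterates.

Let $A=I-T$, where $T$ has zero diagonal. The projected Jacobi method is $z^{k+1}=(Tz^k-q)_+$. With $b=Tz^*-q$, its error satisfies
$$e_v(t)=\varphi_{b_v}(u_v(t)),\qquad u(t)=Te(t-1),\qquad 
\varphi_b(x)=\begin{cases}\max(x,-b),&b\ge0,\\ (x+b)_+,&b\le0.\end{cases}\tag{2}$$
Every $b\in\mathbb R^n$ occurs, namely for $q=Tb_+-b$. We also allow $b_v=\pm\infty$, with $\varphi_\infty=\mathrm{id}$ and $\varphi_{-\infty}=0$.

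We call $T$ a *network*, its indices *nodes*, $b_v$ a *threshold*, and $u_v$ the *argument* of $v$. An external *input* $h(t)$ is added to $u(t)$. A *history* is a bounded solution of (2) on a half-line $t<t_0$. A *chain* attached to a node is a sequence of new nodes, each having the value of its predecessor as its argument.

The functions $\varphi_b$ are convex, nondecreasing and 1-Lipschitz. They vanish at $0$, satisfy $|\varphi_b-\varphi_0|\le|b|$, and are closed under composition. Moreover,
$$\varphi_b(x)+\varphi_b(-x)=(|x|-|b|)_+,\qquad
\varphi_b(x)-\varphi_b(-x)=\begin{cases}\operatorname{sgn}(x)(|x|-|b|)_+,&b\le0,\\ 2x-\operatorname{sgn}(x)(|x|-|b|)_+,&b\ge0.\end{cases}\tag{3}$$

**Lemma 2.1.** If a node has value $e(t)$, the $k$th node of its chain has value $\psi_k(e(t-k))$. Here $\psi_0=\mathrm{id}$, each $\psi_k$ is some $\varphi_b$, and
$$\sum_k\sup_{|x|\le M}|\psi_k(x)-\psi_{k+1}(x)|\le2M .$$

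*Proof.* The difference $\psi_k-\psi_{k+1}=(\mathrm{id}-\varphi_b)\circ\psi_k$ is nondecreasing and vanishes at $0$. Its modulus is therefore at most its value at $M$ minus its value at $-M$. These bounds telescope. ∎

Our final matrices are row scalings of
$$\widehat A=\begin{pmatrix}I&-I\\-T&I\end{pmatrix}.\tag{4}$$
For quadratic forms in $(x,y)$, write $F\preceq G$ if there are $c_v,c_v'\ge0$ such that, identically,
$$F\le G+\sum_v\big[c_vx_v(x_v-y_v)+c'_vy_v(y_v-(Tx)_v)\big].$$
This relation is transitive and is preserved by nonnegative combinations.

**Lemma 2.2.**

(a) $x_v^2\preceq y_v^2\preceq(Tx)_v^2$. Along a chain, $\sum_k(x_k-x_{k-1})^2\preceq2x_0^2$.

(b) Suppose $|x|_2^2\preceq0$. Then $\Lambda\widehat A$ is positive definite for some positive diagonal $\Lambda$. Inside a larger network that adds $h$ to the arguments, $|x|_2^2\preceq C|h|_2^2$.

*Proof.* For (a), use $2x(x-y)=x^2-y^2+(x-y)^2$ and sum along the chain.

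For (b), part (a) gives $|x|_2^2+|y|_2^2\preceq0$. Testing on unit vectors shows that all multipliers are positive, and they form $\Lambda$. In the larger network the inequality acquires the term $\sum c_v'y_vh_v\le|y|_2^2+C|h|_2^2$. ∎

**Theorem 2.1.** For a P-matrix $A=I-T$ and the projected Jacobi method, the following are equivalent.

1. For every $q$, the solution attracts all starting vectors and is Lyapunov stable.
2. For every $b\in[-\infty,\infty]^n$, the only history is $0$.
3. For some $K$, all solutions of (2), for all $b$, satisfy $\|e(K)\|\le\frac12\max_{0\le t<K}\|e(t)\|$.
4. The method is uniformly convergent.

*Proof.* A history remains a history when infinite thresholds are replaced by large finite ones. Under 1, convergence is uniform on bounded sets, so 2 follows.

If 3 fails for every $K$, scale $e$ and $b$ so that the maximum equals $1$, and move time $K$ to $0$. A subsequence converges to a nonzero history. Hence 2 implies 3.

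Under 3, the maximum over $K$ consecutive steps halves every $K$ steps, which gives 4. Clearly 4 implies 1. ∎

## A DRIVEN NETWORK THAT SIMULATES A TURING MACHINE

**Lemma 3.1.** There are $r$, $\rho_0>0$ and finitely many disjoint compact rational boxes $B_i\subset\{1\}\times[1,\infty)^{r-1}$ with the following property. From a Turing machine $\mathcal M$ one can compute uniformly bounded rational matrices $G_i$, with $G_iB_i\subset\{1\}\times[1,\infty)^{r-1}$, such that:

(a) If $\mathcal M$ is immortal, there is an infinite sequence $x_{k+1}=G_{i_k}x_k$ with $x_k\in B_{i_k}$.

(b) If there are arbitrarily long sequences $x_{k+1}=G_{i_k}x_k$ with $\operatorname{dist}(x_k,B_{i_k})\le\rho_0$, then $\mathcal M$ is immortal.

*Proof.* Code the states and symbols of $\mathcal M$ by binary words of equal length, and let unused words cause a halt. Simulate $\mathcal M$ by a fixed machine with several binary stacks. Three stacks hold the state and the two half-tapes, and the others are work stacks.

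Each round starts with a *load* instruction. It overwrites the work stacks with eventually constant words, one of which contains the table of $\mathcal M$. Whatever the first three stacks hold, the round performs one step of $\mathcal M$, or halts, within a computable number $\Theta$ of instructions.

Represent a stack $a_1a_2\dots$, with $a_i\in\{1,2\}$, by $1+y$, where $y=\sum3a_i7^{-i}$. Its top symbol is $a$ when $y\in[3a/7,(3a+1)/7]$. Push and pop are $y\mapsto(y+3a)/7$ and its inverse.

The vector $x$ consists of the constant $1$, the number of the control state, the stacks and a timer. Loading resets the timer to $1$, and every other instruction adds $1/\Theta$ to it. Each box fixes a nonhalting control state and all top symbols, and restricts the timer to $[1,2]$. Each instruction is a linear map $G_i$ that preserves the first coordinate. This gives (a).

In (b), divide by the constant first coordinate. For small $\rho_0$, each stack coordinate determines its top symbol, and a pop exactly undoes the matching push. So the sequence describes a true run of the stack machine. The timer forces a load within $3\Theta$ instructions, and from then on $\mathcal M$ is simulated. ∎

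A *limiter* of size $m$ has nodes $Y_0,\dots,Y_6$. Each of $Y_0,\dots,Y_5$ carries a chain of $2m-1$ nodes. The argument of $Y_{i+1}$ is formed from the $2m$ values of $Y_i$ and its chain. It is their sum for even $i$, and their alternating sum, starting with $+$, for odd $i$. The argument of $Y_6$ is also divided by $\gamma$, the largest coefficient of $(1+w+\dots+w^{m-1})^6$. Note that $\gamma\ge m^5/6$.

**Lemma 3.2.**

(a) For all thresholds, $|Y_6(t)|\le Cm^{-2}\max_{0\le k\le12m}|Y_0(t-k)|$. Also $x_{Y_6}^2\preceq Cm^{-1}x_{Y_0}^2$.

(b) For $i\le5$, call $Y_i$ *open* at the times $i+2j$ with $0\le j\le i(m-1)$, and *closed* otherwise. Suppose that $b=0$, closed nodes are held at $0$, and $Y_0(0)=x\ge0$. Then all open values are positive integer multiples of $x$, and $Y_6=x$ at a certain fixed time.

*Proof.* Suppose $|Y_0|\le M$. By Lemma 2.1, $|Y_1|\le2mM$ and $|Y_1(t)-Y_1(t-1)|\le4M$. Pairing the terms of the alternating sum and using Lemma 2.1 again gives $|Y_2|\le4mM+4mM$. The total gain is thus at most $(8m)^3/\gamma$.

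By Lemma 2.2(a) and the Cauchy–Schwarz inequality, the square of a sum is $\preceq4m^2x_{Y_i}^2$, and the square of an alternating sum is $\preceq2mx_{Y_i}^2$. The total factor is $(8m^3)^3/\gamma^2$.

In (b), each of the six filters acts on the open values as multiplication by $1+w+\dots+w^{m-1}$. ∎

We need three definitions, relative to a period $p$ and a residue $j_*$ modulo $p$.

- A *gauge* for a node $v$ is a finite list $\omega_1,\dots,\omega_L$ of concave, nondecreasing, 1-Lipschitz functions vanishing at $0$.
- A *reading* of $v$ at a residue $j$ is any number $L^{-1}\sum_l\omega_l(e_v(t_l))$ with all $t_l\equiv j$.
- A *test* is a triple $(v,j,\chi)$ with $j\ne j_*$ and $\chi\in\{0,1\}$. It is *passed within $\delta$* if some reading of $v$ at $j$ exceeds some reading at $j_*$ by at least $\chi-\delta$.

**Lemma 3.3.** There are an odd $p\ge3$, a $p$-periodic rational input $h^\circ$, a residue $j_*$, finitely many tests and $\delta>0$ with the following property. From $\mathcal M$ one can compute a network $\mathcal S$ of fixed size, with bounded rational weights, such that:

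(a) For all thresholds, every history with input $h$ satisfies $\|e\|\le C\|h\|$. Also $|x|_2^2\preceq0$ for $\mathcal S$.

(b) If $\mathcal M$ is immortal, then for $b=0$ and $h=h^\circ$ there is a solution on $t\ge0$, bounded by a constant $C_0$, which meets each test $(v,j,\chi)$ exactly. That is, $e_v(t)=\chi$ for $t\equiv j$ and $e_v(t)=0$ for $t\equiv j_*$.

(c) Suppose that, for some thresholds and one gauge per node, a history with $\|h-h^\circ\|\le\delta$ passes all tests within $\delta$. Then $\mathcal M$ is immortal.

*Proof.* **Step 1: the block.** The data are a flag $\lambda$ and two vectors $\xi,\zeta\in\mathbb R^r$. Let $F(\xi,\zeta)$ be the least of the numbers
$$\max\{\operatorname{dist}(\xi,B_i),\|\zeta-2\xi\|\},\qquad \max\{\operatorname{dist}(\xi,2B_i),\|\zeta-\tfrac12G_i\xi\|\}.\tag{5}$$
Fix a rational $\rho\le\min(\rho_0/3,1/10)$ such that the boxes $B_i,2B_i$ have mutual distances above $5\rho$, and such that $\xi,\zeta,G_i\xi\ge\frac12$ whenever a number in (5) is below $\rho$. Fix $K$ exceeding by at least $1$ all coordinates of $\zeta$ and of every $G_i\xi$ when $F<\rho$.

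Maxima and minima can be expressed through positive parts. So, for $b=0$, a layered network computes
$$\lambda'=\big(\min\{2\lambda-1,\,1-F/\rho\}\big)_+,\qquad n_i=\big(\operatorname{dist}(\xi,B_i\cup2B_i)/\rho-2\big)_+,$$
$$\xi'=\zeta,\qquad \zeta'=\sum_i(G_i\xi-Kn_i\mathbf 1)_+ .\tag{6}$$
The data enter at time $0$, and constants are supplied as inputs at the moment the data pass. Plain copies carry $\xi$ and $\zeta$ to the nodes in (6).

Send each coordinate $x$ of $(\lambda',\xi',\zeta')$ to two *clamp* nodes with arguments $x$ and $x-K$. This $K$ is also supplied only when the data pass. The difference of the two clamp nodes is the argument of $Y_0$ in a limiter of its own. For $b=0$ this difference is $\min(x_+,K)$ at the data time and $0$ at all other times. So all limiter values are bounded, and we close nodes as in Lemma 3.2(b) by inputs that make their arguments at most $-1$. The nodes $Y_6$ are the *outputs*, and they deliver the result at some time $\ell_0$.

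Give each node $v$ constructed so far two *drivers* $v^\pm$, which feed it with weights $\pm1$. Only drivers receive external input, and all constants are delivered through them. Let $\ell\ge\ell_0$ exceed the length of every path in this block. During $|t|\le\ell$, each driver that is not delivering a constant receives $-1$.

By Lemma 3.2(a) we can fix $m$ so that, for all thresholds,
$$\|\text{outputs}(t)\|\le\max_{[t-\ell,t]}\tfrac12\|(\lambda,\xi,\zeta)\|+C\max_{[t-\ell,t]}\|h\|.\tag{7}$$
We also take $m$ so large that, with the drivers omitted, $|x_{\rm outputs}|_2^2\preceq\frac12|x_{(\lambda,\xi,\zeta)}|_2^2$.

**Step 2: the ring and the tests.** Choose odd integers $\nu\ge3$ and $D>2(\nu+3)\ell$. Attach to each output a *return chain* of $D-\ell_0$ nodes. Its last node is the corresponding coordinate of $(\lambda,\xi,\zeta)$. Repeat the inputs of Step 1 with period $D$.

List all pairs (driver, sign), repeating one so that their number $J$ is odd. At time $\tau_i=\lfloor D/2\rfloor+i\nu D$, for $0\le i<J$, give the $i$th driver the input $\pm1$ according to its sign. All other inputs are $0$. This defines $h^\circ$ with period $p=J\nu D$. Put $j_*=\tau_0-1$. The tests are:

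- $(\text{driver},\tau_i,1)$ for the sign $+$, and $(\text{driver},\tau_i,0)$ for the sign $-$;
- for the sign $+$, also $(v,\tau_i+1,1)$ if the driver is $v^+$, and $(v,\tau_i+1,0)$ if it is $v^-$;
- for each test $(v,j,1)$ of an output $v$, the test $(v',j+D-\ell_0,1)$, where $v'$ ends its return chain;
- the test $(\lambda,0,1)$.

Part (a) follows from (7), its quadratic analogue and Lemma 2.2, since chains do not amplify.

For (b), start from $(1,x_0,2x_0)$, with $x_k$ as in Lemma 3.1(a). The data at successive multiples of $D$ are $(1,x_k,2x_k)$, $(1,2x_k,x_{k+1})$, $(1,x_{k+1},2x_{k+1})$, and so on. The clamps make the outputs vanish whenever $h^\circ=0$ on $[t-\ell,t]$. So the block is at rest just before each $\tau_i$, and all tests are met exactly.

**Step 3: the tests determine the thresholds approximately.** Assume the hypothesis of (c), and put $\eta=\delta+2^{-\nu}$. The constants below do not depend on $\nu$ or $D$.

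Fix $\tau\equiv\tau_i$. Let $W_k$ be the maximum of $\|(\lambda,\xi,\zeta)\|$ over $|t-(\tau-kD)|\le(k+2)\ell$. For $1\le k<\nu$, the input $h^\circ$ vanishes on this window. Hence (7) gives $W_{k-1}\le W_k/2+C\delta$. By (a), $W_{\nu-1}\le C$, so $W_0=O(\eta)$.

Thus the block has values $O(\eta)$ at time $\tau-1$. Each block node or driver has the values $\varphi_b(\pm1)+O(\eta)$ at its two test residues, where $b$ is its threshold. Let $\omega$ be the mean of its gauge. The tests give
$$\omega(\varphi_b(1))\ge1-O(\eta),\qquad \omega(\varphi_b(-1))\ge-O(\eta).$$
The first inequality implies $b\ge-O(\eta)$ and $\omega(1)\ge\frac12$. By concavity, $\omega(-x)\le-x/2$ for $x\ge0$, so the second implies $b\le O(\eta)$. In the same way, each return chain acts as some $\varphi_b$ with $b\ge-O(\eta)$. Finally, $\lambda>\frac12$ at some time $k_0D$.

**Step 4: the simulation is exact.** Write $(\lambda_k,\xi_k,\zeta_k)$ for the data at time $kD$. By Step 3, one turn of the ring differs by $O(\eta)$ from the turn with $b=0$ and $h=h^\circ$ applied to the same data. Fix $\nu$ and $\delta$ so that all these errors are below $\rho$. Then $\lambda_{k+1}>\frac12$ implies $\lambda_k>\frac12$ and $F(\xi_k,\zeta_k)<\rho$. So for every $k<k_0$, exactly one number in (5) is below $\rho$. Let $i_k$ be its index.

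Consider the nodes that transmit $\xi$ and $\zeta$ through the copies, (6), the clamps and the limiters, together with their idle drivers and $n_{i_k}$. At each relevant time, such a node is in one of three situations.

- Its unperturbed argument is at least $\frac12$. Its value is then its argument plus a constant.
- Its unperturbed argument is at most $-1$. Its value is then a constant.
- It is a chain node copying a constant value.

The situation is determined by $i_k$, and the constants by the thresholds. The return chains also add only constants. Therefore, exactly,
$$\xi_{k+1}=\zeta_k+o,\qquad \zeta_{k+1}=G_{i_k}\xi_k+o_{i_k},$$
with fixed vectors $o,o_i$ and $\|o\|\le\rho$.

The first coordinates show that the two types in (5) alternate. If step $k$ is of the first type, then $\xi_{k+1}$ is within $4\rho$ of $2B_{i_k}$, so $i_{k+1}=i_k$. The difference $x_k=\xi_{k+1}-\xi_k$ is within $3\rho$ of $B_{i_k}$. The unknown offsets cancel in it, giving $x_{k+2}=G_{i_k}x_k$. Lemma 3.1(b) now applies. ∎

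## AN OSCILLATOR THAT SURVIVES ONLY IF THE TESTS ARE PASSED

We now extend $\mathcal S$ to a network without external input. Vectors in $\mathbb R^p$ are indexed cyclically. We write $*$ for convolution, $\mathbf e_j$ for a unit vector, and $\operatorname{osc}d=\max d-\min d$.

Put $d^\circ=(0,1,0,1,\dots,0)$, so that $(d^\circ_j+d^\circ_{j-1})_j=\mathbf1-\mathbf e_0$. For a vector $s$ with sum zero, define $L_sd=-s*(d_j+d_{j-1})_j$. Then $L_s\mathbf1=0$ and $L_sd^\circ=s$. Put
$$K_1d=(d_j-d_{j-1})_j,\qquad K_2d=d-\operatorname{mean}(d)\mathbf1,\qquad \gamma_0=|K_1d^\circ|_1+|K_2d^\circ|_1.$$
Let $\varrho(d)$ be the least value of $\operatorname{osc}(d-(\operatorname{osc}d)d')$, where $d'$ ranges over the cyclic shifts of $\pm d^\circ$.

**Lemma 4.1.** For some $\kappa_0>0$,
$$(|K_1d|_1+|K_2d|_1)/\gamma_0\le\operatorname{osc}d-\kappa_0\varrho(d).$$

*Proof.* Let $p=2k+1$, $\min d=0$ and $\max d=1$. Among zero-one vectors, $|K_1d|_1$ is maximal exactly at the shifts of $d^\circ$ and $\mathbf1-d^\circ$. These have $k$ or $k+1$ ones, so they also maximize $|K_2d|_1$. Since $d$ is an average of the indicators of its level sets, the left side is at most $1$.

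Equality forces every level set to be such a pattern. Then $d$ consists of $k$ zeros, $k$ ones and one further entry $y$. In that case $|K_2d|_1=k+\frac kp|2y-1|$, so equality forces $y\in\{0,1\}$. Thus equality implies $\varrho(d)=0$.

Now split $\mathbb R^p$ into finitely many polyhedral cones on which all the functions involved are linear. Comparing values on their generators gives $\kappa_0$. ∎

**Averagers.** An *averager* is a head node with a chain of $2pN$ nodes, where $N$ will be large. Let $u$ be the argument of the head. The node at position $2pl$ has value $\varphi_{b_l}(u(t-2pl))$ for some $b_l$. Define
$$V(t)=\frac1N\sum_{l=0}^{N-1}\varphi_{b_l}(u(t-2pl)).$$
Let $U$ be the supremum of $|u|$ over all averagers and times. By Lemma 2.1, for $0\le i\le2p$, the mean of the nodes at positions $2pl+i$, $l<N$, is $V(t-i)+O(U/N)$. Taking $i=2p$ shows that $V(t-2p)=V(t)+O(U/N)$.

Divide time into *frames* of length $2p$, and label the times in a frame by $(i,j)=(t\bmod2,\ t\bmod p)$. In frame $k$, put $V^\pm[k]_j=V(0,j)\pm V(1,j)$.

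Let $g\in\mathbb R^p$ be a linear function of the vectors $V^+$, and $s\in\mathbb R^p$ a linear function of the vectors $V^-$, both commuting with cyclic shifts. Then $g_j+(-1)^is_j/2$ depends on the frames of the $V$'s through circulant matrices of order $2p$. Hence fixed weights on the chains give a node this argument, up to $O(U/N)$. We say that the node is *fed with* $(g,s)$. There is no error if the chains act as identities and the heads have period $2p$.

An averager fed with $(g,s)$ satisfies
$$V^\pm[k]_j=\frac1N\sum_{l<N}\big(\varphi_{b_l}(g_j+s_j/2)\pm\varphi_{b_l}(g_j-s_j/2)\big)[k-l]+O(U/N).\tag{8}$$
With the minus sign, each bracket lies between $0$ and $s_j$. Call the sum of these brackets over $j$ the *reward* $R$. If $s$ has sum zero, then $|R|\le|s|_1/2$, whatever $g$ and the threshold are.

**The network $T$.** For each tested node $v$, add an averager $Z_v$ with argument $-e_v(t-1)$. Then $(\Gamma_v)_j=-\frac12(Z_v^+)_{j+1}$ is a reading of $v$ at $j$. Its gauge consists of the functions $-\varphi_{b_l}(-x)$, each taken twice.

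Add further averagers $X,H_0,H_1,\dots$, and put
$$d=X^-,\qquad c=H_0^+,\qquad a=\sum_rw_r\mathbf1^TH_r^- .$$
Feed the nodes as follows.

| node | $g$ | $s$ |
|---|---|---|
| $X$ | $(d^\circ-\frac12\mathbf1)*c$ | $a\mathbf1$ |
| $H_0$ | $0$ | $L_{(4,-2,-2,0,\dots,0)}\,d$ |
| $H_r$, $r=1,2$ | $\frac12(K_rd^\circ)*c$ | $K_rd$ |
| one $H_r$ for each test $(v,j,\chi)$ | $\Gamma_v+f*c$ | $L_{\mathbf e_j-\mathbf e_{j_*}}d$ |
| each driver $v$ of $\mathcal S$ | $h^\circ_v*c$ | $0$ |

Here $f_j=\frac12-\chi$, $f_{j_*}=-\frac12$, and the other entries of $f$ equal $-C_0$. We include one *dummy* test, with $\Gamma=0$, $\chi=0$ and any $j\ne j_*$.

Give a common weight $w$ to every $H_r$ with $r\ne1,2$. Let $\bar w<1$ be the total of these weights, and put $w_1=w_2=2(1-\bar w)/\gamma_0$.

Write $\mu=\operatorname{osc}d$, and let $\beta$ be the modulus of the threshold in the reward $R_0$. If $\varrho(d)=0$, then (3) gives
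$$|R_0|=(2\mu-\beta)_+-2(\mu-\beta)_+=\mu-\min(\mu,|\mu-\beta|),$$
and $|R_r|\le\mu$ for each test. For general $d$, these bounds increase by at most $C\varrho(d)$. By Lemma 4.1 we can therefore fix a small rational $w>0$ and $\kappa>0$ such that, for all thresholds and all vectors $g$,
$$\sum_rw_r|R_r|\le\mu-\kappa\varrho(d)-w\min(\mu,|\mu-\beta|).\tag{9}$$

**Lemma 4.2.** If $\mathcal M$ is immortal, then for some finite $b$ the network $T$ has a bounded forward solution with $\|e(t)\|\ge1$ for all $t$.

*Proof.* Take threshold $-1$ at the head of $H_0$. Take threshold $0$ at the heads of $X$ and the other $H_r$, and throughout $\mathcal S$. Take all remaining thresholds so large that those nodes act as identities.

Let $\mathcal S$ follow Lemma 3.3(b). At odd times, let the heads of $X$ and all $H_r$ vanish. At even times, give them the values $d^\circ$ for $X$, $\mathbf e_0$ for $H_0$, and $s_+$ for the other $H_r$, with $s$ evaluated at $d^\circ$.

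Then $d=d^\circ$, $c=\mathbf e_0$ and $a=1$. For each test, $g_j=\frac12$, $g_{j_*}=-\frac12$, and the argument is nonpositive at all other residues. Substitution in the table shows that (2) holds exactly once the chains are filled. The chain of $H_0$ always contains a $1$. ∎

**Lemma 4.3.** For all sufficiently large $N$, the following holds. If $T$ has a nonzero history for some $b\in[-\infty,\infty]^n$, then some threshold is finite and $\mathcal M$ is immortal.

*Proof.* **Step 1: normalization.** Restrict the history to complete frames, and let $M=\sup_k\mu[k]$. Bound the arguments in the order $H_0$, $\mathcal S$, the $Z_v$, the other $H_r$, and $X$, using Lemma 3.3(a) for $\mathcal S$. This gives $U\le C(M+U/N)$, so $U\le2CM$.

If $M=0$, the history vanishes. Hence we may scale $e$ and $b$ so that $M=1$. All frame quantities then change by $O(1/N)$ from one frame to the next. We will use the following consequence:

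$(*)$ If such a quantity is nonnegative and has mean at most $\theta\le1$ over the last $N$ frames, then its current value is $O(\sqrt\theta+1/N)$.

Let $\varepsilon=C/N$ with $C$ large, and put $x=1-\mu$ and $y=1+\varepsilon-|a|$. A bar denotes the mean over the frames $k-l$, $0\le l<N$. Let $\beta_l=|b_l|$ for the averager $H_0$. Formula (8) for $X$ gives $\mu\le\overline{|a|}+\varepsilon$. Together with (9), this yields
$$x\ge\bar y-2\varepsilon,\qquad y\ge\overline{x+\kappa\varrho(d)+w\min(\mu,|\mu-\beta_l|)}\ge0.\tag{10}$$

**Step 2: most $\beta_l$ are near $1$.** In some frame $x\le\varepsilon$. Hence $y\le3\varepsilon$ in some frame $k_1$. By (10) and $(*)$, $x[k_1]=O(N^{-1/2})$. Since $\min(\mu,|\mu-\beta|)$ is 1-Lipschitz in $\mu$, (10) also gives
$$\frac1N\sum_l\min(1,|1-\beta_l|)\le3\varepsilon/w.\tag{11}$$
In particular, some threshold is finite.

**Step 3: a loss of amplitude is permanent.** We have
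$$\min(\mu,|\mu-\beta|)\ge\min(x,1-x)-\min(1,|1-\beta|).$$
So (10) and (11) give $y\ge(1+w)\overline{\min(x,\frac12)}-3\varepsilon$. Put $\lambda=1+w/3$ and $\pi=\min(\lambda x+y,\frac12)$. Since $\lambda^2\le1+w$,
$$\pi\ge\min(\tfrac12,\ \lambda\bar\pi-6\varepsilon).$$
Consequently $\pi\ge\bar\pi$ whenever $\bar\pi\ge18\varepsilon/w$.

Choose $\eta=C'N^{-1/4}$ with $\eta^2/4>\max(18\varepsilon/w,\pi[k_1])$. Suppose that $\bar\pi[k_0]\ge\eta$ for some $k_0\le k_1$. The mean $\bar\pi$ falls by at most $1/(2N)$ per frame, so $\pi\ge\eta/2$ for $k_0\le k\le k_0+\eta N$. These frames keep $\bar\pi$, and hence $\pi$, at least $\eta^2/2$ up to frame $k_0+N-1$.

After that, inductively, $\bar\pi\ge\eta^2/4$. So $\pi\ge\bar\pi$, which means that $\pi$ is at least the mean of its preceding $N-1$ values. Hence $\pi[k_1]\ge\eta^2/2$, a contradiction.

Thus $\bar\pi<\eta$ in all frames $k\le k_1$.

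**Step 4: the input is correct.** Below, $o(1)$ refers to $N\to\infty$ and is uniform in $\mathcal M$, $b$, the history and $k\le k_1$. Step 3, (10) and $(*)$ show that $x$, $y$ and $\varrho(d)$ are $o(1)$.

So, modulo constants, $d$ is close to one of the finitely many shifts of $\pm d^\circ$. By slow variation it is the same shift in every frame. After relabelling the residues,
$$d=\sigma d^\circ+o(1)\ \text{ modulo constants},\qquad a=\sigma'+o(1),\qquad\sigma,\sigma'\in\{\pm1\}.$$
Now (3), (8) and (11) give $c=\mathbf e_0+o(1)$. Therefore $\mathcal S$ receives the input $h^\circ+o(1)$ throughout the past.

**Step 5: the tests are passed.** Each $|\mathbf1^TH_r^-|$ is at most its value in Lemma 4.2, plus $o(1)$. The weighted sum of those values is $1$, and $\sigma'a=1-o(1)$. Hence $\sigma'\mathbf1^TH_r^-\ge1-o(1)$ for each test.

The reward of a test is $\sigma(\Delta(g_j)-\Delta(g_{j_*}))+o(1)$, where $\Delta(x)=\varphi_{b_l}(x+\frac12)-\varphi_{b_l}(x-\frac12)$ is nondecreasing and 1-Lipschitz. So in some frame
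$$\sigma\sigma'(g_j-g_{j_*})\ge1-o(1).$$
The dummy test forces $\sigma\sigma'=1$. For every other test we obtain $(\Gamma_v)_j-(\Gamma_v)_{j_*}\ge\chi-o(1)$. For large $N$, Lemma 3.3(c) shows that $\mathcal M$ is immortal. ∎

**Lemma 4.4.** For all sufficiently large $N$, the network $T$ satisfies $|x|_2^2\preceq0$.

*Proof.* Every combination read from an averager has $O(N)$ coefficients of size $O(1/N)$. By Lemma 2.2(a), its square is $\preceq C$ times the square of the head variable.

The averager $X$ is read only through $X^-$, so its coefficients sum to zero over each period. By summation by parts and Lemma 2.2(a), the square of each such combination is $\preceq(C/N)x_X^2$, where $x_X$ is the head variable.

Now proceed in the order $H_0$, $\mathcal S$, $Z_v$, the other $H_r$, $X$, using Lemmas 2.2(b) and 3.3(a) for $\mathcal S$. The square of every variable is $\preceq(C/N)x_X^2$, including $x_X^2$ itself. For $N>C$ this gives $x_X^2\preceq0$, and the claim follows. ∎

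## THE UNDECIDABILITY OF CONVERGENCE

**Theorem 5.1.** There are an even integer $n$ and an algorithm that turns each Turing machine $\mathcal M$ into a rational positive definite $n\times n$ matrix $A$ with the following properties. Consider any one of these methods:

- the projected Jacobi method;
- the projected Gauss–Seidel method;
- Algorithm 2.1 with $\alpha=1$ and any sequence $s(k)$;
- Algorithm 2.1 with $\alpha=2$, the two halves of the indices as $J_1,J_2$, and any sequence $s(k)$.

If $\mathcal M$ is mortal, the method is uniformly convergent for $A$. If $\mathcal M$ is immortal, it is not convergent for $A$. In both cases, the linear Jacobi method converges for every principal submatrix of $A$.

Consequently, for each of these methods, convergence and uniform convergence are undecidable on rational positive definite matrices of order $n$.

*Proof.* Fix $N$ as in Lemmas 4.3 and 4.4. Then $T$ has fixed order and is computable from $\mathcal M$. By Lemma 2.2(b), $A=\Lambda\widehat A$ is positive definite for some positive diagonal $\Lambda$. This condition is open, so a rational $\Lambda$ can be found by search.

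By (4), the two halves $e',e''$ of the error are updated by
$$e'\leftarrow\varphi_{b'}(e''),\qquad e''\leftarrow\varphi_{b''}(Te'),$$
and there is no coupling within a half. The composite is (2), with $\varphi_b=\varphi_{b'}\circ\varphi_{b''}$. Every bounded solution of (2) arises in this way, by taking $b'$ large and $b''=b$.

After the first sweep, each Gauss–Seidel sweep and each symmetric sweep advances (2) by one step. The Jacobi method runs two interleaved copies of (2). For $\alpha=2$ the matrices $M_i$ are diagonal, so Algorithm 2.1 is the Jacobi method.

If $\mathcal M$ is mortal, Lemma 4.3 excludes nonzero histories. The proof of $2\Rightarrow3\Rightarrow4$ in Theorem 2.1, which applies to any network, gives uniform convergence. If $\mathcal M$ is immortal, Lemma 4.2 gives $q$ and $z^0$ for which the error does not tend to zero.

Finally, suppose the Jacobi matrix of a principal submatrix had an eigenvalue of modulus at least $1$. Its eigenvector would give a nonzero history with all thresholds equal to $\pm\infty$, which Lemma 4.3 excludes. Undecidability follows from Lemma 1.2. ∎

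**Corollary 5.1.** Consider the projected Jacobi method on rational positive definite matrices of this order.

(a) Uniform convergence is semidecidable, but no computable function of $A$ bounds the least $K$ in Theorem 2.1.

(b) For some $A$, the method is not convergent, although no $q$ produces a cycle of period at least $2$ and the linear Jacobi method converges on every principal submatrix.

*Proof.* For fixed $K$, condition 3 of Theorem 2.1 is a first-order statement about real numbers, and is therefore decidable [13]. This gives semidecidability. A computable bound on $K$ would give decidability, so (a) follows.

The existence of some $q$ with a cycle of a given period is decidable in the same way. If every immortal machine led to a cycle, we could decide immortality by searching simultaneously for a cycle and for $K$. This proves (b). ∎

**Remark 5.1.** The order $n$ is very large, and we have not estimated it. The matrices are nonsymmetric. The theorem makes no claim about inverse-nonnegative matrices or about the relaxed algorithm of [1].
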